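# Almost-Sure Control of Parametric Stochastic Systems: When One Controller Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every model in a parameterized family can be controlled to satisfy a temporal specification with probability one. We ask whether one controller can do so without knowing the parameter. We first treat reachability and Büchi objectives for families with $p$ parameters, assuming that the relative entropy between transition kernels is at most quadratic in the parameter distance and that the parameter can be estimated at the square-root rate under any input. Suppose that, from the state at any late time $k$, a model-aware controller can reach the target with a fixed probability within $kg(k)$ steps, where $g$ is nondecreasing. Then one controller suffices if $\sum_k 1/(k\,g(k)^{p/2})=\infty$. The test is sharp: whenever the series converges, there is such a family, with additive Gaussian noise, on which every single controller has arbitrarily small worst-case success probability. We then treat stabilizable linear systems with Gaussian noise, bounded inputs, and an equilibrium input in the interior of the input set. For every linear temporal logic formula over bounded regions, one controller that knows none of the system coefficients satisfies the formula almost surely on every such model for which this is possible at all.

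## I. INTRODUCTION

A formal guarantee on a control system is proved for a model, and the model is seldom known exactly. Schön, van Huijgevoort, Haesaert, and Soudjani [1] asked whether one controller can satisfy a temporal specification with a prescribed probability on all models of a parameterized family. Their sub-simulation relations give a sufficient condition for co-safe specifications. The certified probability is reduced by an error term $\delta$ at every step, so for $\delta>0$ the method cannot certify a nontrivial specification with probability one. When it fails, it does not tell us whether a suitable controller exists.

We study this existence question at probability one, the case on which synthesis for infinite-horizon specifications is built [3]. Clearly each model must have a controller of its own. One might expect this to be enough, since a constant parameter can be learned. However, a real parameter is never learned exactly, and the system may move to states that demand ever greater precision while the controller learns.

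> **Problem 1:** *If each model in a continuum can satisfy a specification almost surely, when can a single controller do so for all of them?*

Our first contribution is a sharp answer in terms of the *recovery time*, the time that a model-aware controller needs to reach the target from the current state. It applies to reachability and Büchi objectives under regularity and excitation conditions (Assumption 1). With $p$ unknown parameters, a recovery time of order $k(\log k)^{\gamma}$ at time $k$ guarantees a single controller exactly when $\gamma\le 2/p$. Sharpness is meant in the worst case over systems with the given recovery time. In our counterexamples, every countable subfamily still has a common almost-sure controller. Feasibility on grids or samples of parameters therefore cannot reveal the obstruction.

Our second contribution concerns linear systems with bounded inputs and entirely unknown coefficients, which do not satisfy Assumption 1. For stabilizable models with an interior equilibrium input, we show that the answer to Problem 1 is always positive, for all of linear temporal logic (LTL) over bounded regions. This includes chains of integrators and undamped oscillators with unknown gains, frequencies, and offsets.

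Sec. II fixes the setting. Sec. III proves the series test and its sharpness. Sec. IV treats nonlinear and linear Gaussian systems, and Sec. V gives two examples.

**Related work:** The approach of [1] is combined with Bayesian identification in [2], and supermartingale certificates for parametric models are developed in [4]. Both provide sufficient conditions. Almost-sure reachability is characterized for known uncontrolled linear diffusions in [5]. Certificates for it cannot in general be learned from samples with the usual guarantees [6]. That is a different task from ours, since our controllers never have to certify success.

Common almost-sure policies for finitely many finite models are studied in [7], [8]. The closest positive result is that of Ryabko and Hutter [9], who attain the optimal average reward on countable classes with sublinear recovery. We treat a continuum and allow superlinear recovery, for a qualitative objective. The closest negative results are those of Guo and Xie [10], [11], where adaptive stabilization fails because the sensitivity to the parameter grows like $|x|^4$ or faster. In our counterexamples the sensitivity is constant.

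Known deterministic linear systems are stabilized with bounded inputs in [12]. Adaptive control with bounded inputs and unbounded noise is treated in [13] for Lyapunov-stable dynamics. That work gives quantitative stability bounds. We prove only recurrence and its consequences for LTL, but allow arbitrary Jordan blocks on the unit circle.

Our proofs use several classical ideas: acting on a randomly guessed model [14], discarding a controller when the data contradict its model [15], Shtarkov's integral [16], block small-ball estimates [17], and bottom components of automata [18].

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $D(\cdot\|\cdot)$ for relative entropy. The letter $C$ denotes a finite constant that may change between occurrences.

Data processing gives $D(\mathbb P\|\mathbb Q)\ge \mathbb P(S)\log(1/\mathbb Q(S))-\log 2$ for every event $S$. Hence

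$$D(\mathbb P\|\mathbb Q)\le d,\quad \mathbb P(S)\ge\eta\quad\Longrightarrow\quad \mathbb Q(S)\ge e^{-(d+\log 2)/\eta}.\tag{1}$$

We also use Lévy's conditional Borel–Cantelli lemma. If $(\mathcal F_n)$ is a filtration and $S_n\in\mathcal F_{n+1}$, then almost surely infinitely many $S_n$ occur on the event $\sum_n\mathbb P(S_n\mid\mathcal F_n)=\infty$.

### B. Discrete-time uncertain stochastic systems

A model $\mathbf M(\theta)$ has Polish state and input spaces $\mathbb X$ and $\mathbb U$, an initial state $x_0$, and a transition kernel $\mathbf t(\cdot\mid x,u;\theta)$ that is Borel in $(x,u,\theta)$. Only the kernel depends on $\theta\in\Theta$. The main example is the class used in [1],

$$x_{k+1}=f(x_k,u_k;\theta)+w_k,\qquad w_k\sim\mathcal N(0,I_n)\ \text{independent}.\tag{2}$$

A controller $\mathbf C$ observes the states and chooses inputs by a universally measurable rule. It may randomize and use unbounded memory. We denote the law of $\mathbf C\times\mathbf M(\theta)$ by $\mathbb P_\theta^{\mathbf C}$. Nearly optimal controllers for finite-horizon Borel objectives can be selected universally measurably in the initial state [19]. Adjoining $\theta$ to the state makes the selection measurable in $\theta$ as well.

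### C. Temporal logic specifications

For a Borel set $G\subset\mathbb X$, the formula $\Diamond G$ requires a visit to $G$, and $\Box\Diamond G$ requires infinitely many visits. Co-safe LTL and deterministic Büchi specifications reduce to these by taking a product with an automaton. For general LTL we use a deterministic Muller automaton, which accepts a word if the set of locations visited infinitely often is one of its designated *accepting sets*.

### D. Problem statement

> **Problem 2:** *Given a specification $\psi$, design a controller $\mathbf C$, not depending on $\theta$, with $\mathbb P^{\mathbf C}_\theta(\psi)=1$ for every $\theta\in\Theta$ for which some controller achieves this.*

## III. A SHARP TEST VIA RECOVERY TIMES

### A. Recovery times

In this section $\Theta\subset\mathbb R^p$ is compact and the target $G$ is fixed.

**Assumption 1:** There is $L\ge1$ such that:

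- (a) $D\big(\mathbf t(\cdot\mid x,u;a)\,\|\,\mathbf t(\cdot\mid x,u;\theta)\big)\le L|a-\theta|^2$ for all $x,u$ and $a,\theta\in\Theta$;
- (b) for every $N$, there is an estimator $\hat\theta$ based on $N$ consecutive transitions with $\mathbb E|\hat\theta-\theta|^2\le L/N$ for every $\theta$, initial state, and controller.

**Definition 1 (Recovery):** For $\eta\in(0,1)$, the *recovery time* $\tau^\eta_\theta(x)$ is the least $N\ge0$ such that some controller steers $\mathbf M(\theta)$ from $x$ to $G$ within $N$ steps with probability greater than $\eta$. It is infinite if there is no such $N$.

Let $g:[1,\infty)\to[1,\infty)$ be nondecreasing. We say that $\mathbf M(\theta)$ has *recovery rate* $g$ if there is $\eta>0$ such that, under every controller, almost surely

$$\tau^\eta_\theta(x_k)\le k\,g(k)\quad\text{for all large }k.$$

A model with any recovery rate can satisfy $\Box\Diamond G$ almost surely by repeating attempts. The definition requires neither a robustness margin nor continuity of the controllers in $\theta$.

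### B. A parameter-independent controller

The controller works in rounds, the first of which starts at time $1$. In a round that starts at time $s$, put $\sigma=\sqrt{L/s}$ and proceed as follows.

1. **Estimate.** Apply arbitrary inputs for $s$ steps, and compute an estimate $\hat\theta^0$ from these transitions.
2. **Guess.** Draw $b$ uniformly from the ball of radius $3\sigma$ about $\hat\theta^0$, and let $a$ be a point of $\Theta$ nearest to $b$. Independently draw an integer $i\ge1$ with probability $2^{-i}$.
3. **Act.** Let $N=\tau_a^{1/i}(x_{2s})$. If $N<\infty$, apply a controller that steers $\mathbf M(a)$ to $G$ within $N$ steps with probability greater than $1/i$. Otherwise, and after these $N$ steps, apply arbitrary inputs.
4. **Test.** Meanwhile, at each time $2^{j+1}s$ with $j\ge1$, compute $\hat\theta^j$ from the last $2^js$ transitions. End the round if $|\hat\theta^j-b|>2\lambda_j$, where $\lambda_j=3i\sigma2^{-j/4}$.

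**Theorem 1:** *Under Assumption 1, this controller satisfies $\Box\Diamond G$ almost surely on every model that has a recovery rate $g$ with*

$$\sum_{k\ge1}\frac1{k\,g(k)^{p/2}}=\infty.\tag{3}$$

*The controller depends on neither $g$ nor $\eta$, and both may vary with the model.*

*Proof.* Fix such a $\theta$. By Assumption 1(b) and Chebyshev's inequality,

$$\mathbb P_\theta\big(|\hat\theta^j-\theta|>\lambda_j\ \big|\ \text{the past at time }2^js,\ b,\ i\big)\le\frac{2^{-j/2}}{9i^2}.\tag{4}$$

The same bound holds with $a$ in place of $\theta$. Its sum over $j\ge1$ is less than $1/(2i)$.

*Step 1: rounds are short.* A round survives test $j$ only if $|b-\theta|\le3\lambda_j$ or $|\hat\theta^j-\theta|>\lambda_j$. Given $i$, the first event has probability at most $\min\{1,\lambda_j/\sigma\}^p\le3i2^{-j/4}$. Since $\mathbb E\,i=2$, the survival probability given all earlier rounds is at most $7\cdot2^{-j/4}$.

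Let $s_n$ be the start of round $n$. The increments $\log(s_{n+1}/s_n)$ thus have uniformly bounded conditional means and variances. The martingale strong law gives $2s_n\le2^{Cn}$ for all large $n$, almost surely.

Call a round *good* if $|\hat\theta^0-\theta|\le2\sigma$. This has conditional probability at least $3/4$. Almost surely, at least half of the first $n$ rounds are good for all large $n$.

*Step 2: success in a good round.* Condition on the past at time $2s$, before the guess. Suppose that the round is good and that $\tau_\theta^\eta(x_{2s})\le T:=2s\,g(2s)$.

The ball of radius $\sqrt{L/T}\le\sigma$ about $\theta$ lies inside the sampling ball, so it contains $b$ with probability $(18g(2s))^{-p/2}$. In that case

$$|a-b|\le\sqrt{L/T},\qquad |a-\theta|^2\le4L/T.$$

By the chain rule, the laws of $\mathbf M(a)$ and $\mathbf M(\theta)$ under any common controller then have relative entropy at most $4L^2$ over at most $T$ steps, in both directions. By (1), there is an integer $i_0=i_0(\eta,L)$ such that $\tau_a^{1/i_0}(x_{2s})\le T$.

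With probability $2^{-i_0}$ we draw $i=i_0$, and then $N\le T$. A test performed before time $2s+N\le2T$ has $2^js\le T$, so $|a-b|\le\sigma2^{-j/2}\le\lambda_j$. Such a test can end the round only if $|\hat\theta^j-a|>\lambda_j$. If the plant were $\mathbf M(a)$, then by (4) the round would reach $G$ within $N$ steps with probability at least $1/(2i_0)$.

Applying (1) again, the round reaches $G$ on the true plant with conditional probability at least $c\,g(2s)^{-p/2}$, where $c=c(\eta,L,p)>0$.

*Step 3: summation.* Almost surely the recovery bound holds in all late rounds, and for large $n$ the $n$th good round is among the first $2n$. The conditional success probabilities therefore dominate a tail of $\sum_n c\,g(2^{2Cn})^{-p/2}$. This series diverges by (3), monotonicity, and Cauchy condensation. Lévy's lemma completes the proof. ∎

**Remark 1:** Assumption 1(b) cannot be dropped, even for $g\equiv1$. Take $\Theta=\mathbb U=[0,1]^p$, states $k_0,k_0+1,\dots$, and an absorbing target. From state $k$, move to the target with probability $\epsilon_k^2e^{-|u-\theta|/\epsilon_k}$, where $\epsilon_k=1/(2\sqrt k)$, and otherwise to $k+1$. This Bernoulli trial has variance at most $\epsilon_k^2$, and its log-odds are $4/(3\epsilon_k)$-Lipschitz in $\theta$. Hence Assumption 1(a) holds. The input $u=\theta$ shows that the recovery rate is $1$. However, a parameter-independent controller observes nothing about $\theta$ before it succeeds. Its success probability, averaged over $\theta$, is at most $C\sum_{k\ge k_0}k^{-1-p/2}$, which tends to zero with $k_0\to\infty$.

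### C. Sharpness

Let $g$ be as in Definition 1, let $r\in(0,1]$, and put $\Theta=[-r,r]^p$ and $\mathbb U=\Theta\cup\{\mathsf{coast}\}$. The state consists of a clock $\kappa\in\mathbb R$ and a position $z\in\mathbb R^{p+1}$:

$$\kappa_{k+1}=\kappa_k+1+w_k^\kappa,\qquad z_{k+1}=(\theta,1)+w_k^z+\begin{cases}z_k,&u_k=\mathsf{coast},\\-T(\kappa_k)\,(u_k,1),&u_k\in\Theta.\end{cases}\tag{5}$$

The noise is standard Gaussian. We set $T(\kappa)=\lceil\frac\kappa4g(\frac\kappa4)\rceil$ for $\kappa\ge4$, and $T(\kappa)=1$ otherwise. The target is $G=\{|z|^2\le\kappa\}$. An input in $\Theta$ *launches* a projectile in an unknown wind $\theta$, from a distance that grows with time.

**Theorem 2:** *The family (5) has the following properties.*

- *(a) It satisfies Assumption 1, and every model has recovery rate $g$ from every initial state. For each countable subset of $\Theta$, one controller satisfies $\Box\Diamond G$ almost surely on all its models.*
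- *(b) Suppose that the series in (3) converges, and let $\varepsilon>0$. There is an initial state from which every parameter-independent controller $\mathbf C$ has*

$$\frac1{(2r)^p}\int_\Theta\mathbb P_\theta^{\mathbf C}(\Diamond G)\,d\theta\le\varepsilon,\qquad \mathbb P_\theta^{\mathbf C}(\Box\Diamond G)=0\ \text{ for almost every }\theta.$$

*Proof.* (a) The one-step relative entropy is $|a-\theta|^2/2$. Each transition reveals an independent $\mathcal N(\theta,I_p)$ sample, and the sample mean satisfies Assumption 1(b).

Suppose $\kappa\ge0$. Launch with $u=\theta$ and then coast. After $T=T(\kappa)$ steps we have $z\sim\mathcal N(0,TI)$, and independently the clock is at least $T$ with probability at least $1/2$. The attempt thus succeeds with a probability bounded below in terms of $p$. Almost surely $4\le\kappa_k\le2k$ for all large $k$, and then $T(\kappa_k)\le kg(k)$. For a countable subset, make infinitely many such attempts for each of its elements.

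(b) Let $\bar{\mathbb P}$ be the law with $\theta$ drawn uniformly from $\Theta$. Convergence of the series forces $g\to\infty$. Choose a large $K=2^{j_0}\ge\max\{64,r^{-2}\}$ with $g(K/8)\ge40$. Start from $\kappa=K$ and $z=(0,K)$, and index time by $t=K+k$.

*Step 1: limited precision.* Let $\alpha$ be any estimate of $\theta$ available at time $2^j$, where $j>j_0$. It is a function of $N\le2^j$ independent $\mathcal N(\theta,I_p)$ samples and of independent randomness. The sample mean $y$ is sufficient, and

$$\int\sup_{\theta\in\Theta}\mathcal N(y\mid\theta,I/N)\,dy=\Big(1+2r\sqrt{N/(2\pi)}\Big)^p.$$

Bound the likelihood by its supremum, and integrate $\theta$ over a ball of radius $\lambda$ about $\alpha$. This gives

$$\bar{\mathbb P}(|\theta-\alpha|\le\lambda)\le\lambda^p\big(1/r+\sqrt N\big)^p\le\big(2\lambda\,2^{j/2}\big)^p.\tag{6}$$

*Step 2: one event for each time scale.* Write $-z_{2^j}=(\beta,H)\in\mathbb R^p\times\mathbb R$ and $H_j=2^{j-5}g(2^{j-4})$. Let $W_l$ be the sum of the next $l$ noise vectors $w^z$. Define

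$$E_j=\Big\{H\ge H_j,\ \ |l(\theta,1)+W_l-(\beta,H)|\le\sqrt{8H}\ \text{ for some }l\le4H\Big\}.$$

Eliminating $l$ by means of the last coordinate shows that, on $E_j$,

$$|\theta-\beta/H|\le C(1+Z)H_j^{-1/2},\qquad Z:=\max_{l\le4H}|W_l|/\sqrt H.$$

Given $\theta$ and the past at time $2^j$, the Gaussian maximal inequality bounds the probability of $Z\ge i$ by $Ce^{-i^2/C}$. Splitting according to $\lfloor Z\rfloor$ and using (6), we obtain

$$\bar{\mathbb P}(E_j)\le C\,(2^j/H_j)^{p/2}\le C\,g(2^{j-4})^{-p/2}.\tag{7}$$

The constant depends only on $p$, and the bound is summable in $j$.

*Step 3: a visit implies some $E_j$.* Let $S_t$ be $t$ plus the accumulated noise in the last coordinate of $z$. Almost surely there is $t_0\ge K$ such that $S_t$ and $\kappa_t$ lie in $[3t/4,5t/4]$ for all $t\ge t_0$. We can take $t_0=K$ with probability tending to one as $K\to\infty$. Before the first launch, the last coordinate of $z_t$ is $S_t$, so there is no visit at a time $t\ge t_0$.

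Suppose that $G$ is visited at time $t$, and that the last launch before $t$ was at time $s\ge t_0$. Choose $j$ with $2^{j-1}\le s<2^j$. During this flight, the last coordinate of $z$ is $S-Y$, where

$$Y=S_s+T(\kappa_s)\ge2H_j\ge\tfrac52\,2^j.$$

The visit requires $|S_t-Y|\le\sqrt{2t}\le t/4$, and hence $2Y/3\le t\le2Y$. In particular $t>2^j$, so the flight was in progress at time $2^j$. It follows that $H=Y-S_{2^j}\ge Y/2\ge H_j$ and $t\le4H$. Thus $E_j$ occurs, with $l=t-2^j$.

By (7), $\bar{\mathbb P}(\Diamond G)\le\varepsilon$ for large $K$, uniformly in $\mathbf C$. Also, almost surely only finitely many $E_j$ occur, so only finitely many flights visit $G$. Each flight does so finitely often, because $S_t$ grows linearly. Hence $\bar{\mathbb P}(\Box\Diamond G)=0$. ∎

## IV. LTL CONTROL OF NONLINEAR AND LINEAR SYSTEMS

### A. From recurrence to LTL

Consider (2) with Borel atomic propositions, and assume that $f$ is bounded on bounded sets of states, uniformly in $u$. A run is *recurrent* if $\liminf_k|x_k|<\infty$. A closed loop is recurrent if almost all its runs are.

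Let $\Sigma_+$ be the set of letters whose regions have positive Lebesgue measure. Fix a ball $\mathbb K$ that meets each of these regions in positive measure. Take a deterministic Muller automaton for $\psi$, let it read the label of $x_0$, and keep the part that is then reachable by letters in $\Sigma_+$. A *bottom component* is a strongly connected component of this graph with no outgoing edge.

**Lemma 1:** *Under any controller, each finite word over $\Sigma_+$ has positive probability of labeling $x_1,x_2,\dots$ initially. On almost every recurrent run, the locations visited infinitely often form a bottom component, and each of them is visited infinitely often with the state in $\mathbb K$.*

*Proof.* Transition densities are positive, which gives the first claim. Letters outside $\Sigma_+$ have probability zero. From a bounded set of states, any fixed word over $\Sigma_+$ is produced by states in $\mathbb K$ with a probability bounded below. Every location has a word leading to a bottom component. Within a bottom component, every location has a nonempty word leading to every location. Now apply Lévy's lemma to the visits to each ball of integer radius. ∎

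Consequently, a recurrent closed loop satisfies $\psi$ almost surely if and only if every bottom component is an accepting set.

### B. Nonlinear systems

**Corollary 1:** *Consider (2) with compact $\Theta\subset\mathbb R^p$ and $f$ locally bounded as above. Suppose that, for some $\ell>0$ and all $x,u,a,\theta$,*

$$\ell|a-\theta|\le|f(x,u;a)-f(x,u;\theta)|\le|a-\theta|/\ell.$$

*Suppose that each model has a recovery rate satisfying (3) for a common bounded target $G$. Then one controller makes all models recurrent. On every model, it satisfies almost surely each LTL formula that holds almost surely in at least one recurrent closed loop of the family.*

*Proof.* By Theorem 1 and Lemma 1, it suffices to check Assumption 1. Part (a) is immediate.

For part (b), maximize the likelihood over a maximal $N^{-1/2}$-separated subset of $\Theta$. Let $a_0$ be a point of this set nearest to $\theta$, and let $a$ be another point of it. At a given step, put $\Delta=f(\cdot;a)-f(\cdot;a_0)$ and $e=f(\cdot;\theta)-f(\cdot;a_0)$. The square root of the one-step likelihood ratio of $a$ to $a_0$ has conditional mean

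$$\exp\big(\Delta^\top e/2-|\Delta|^2/8\big)\le\exp\big(|e|^2-|\Delta|^2/16\big).$$

By Markov's inequality, $a$ is selected with probability at most $C\exp(-\ell^2N|a-a_0|^2/16)$. At most $Cj^p$ points lie within distance $jN^{-1/2}$ of $a_0$. Summation gives a mean square error of at most $C/N$. ∎

For example, the recovery condition holds if $|f|\le C(1+|x|)$ and each model has a measurable feedback and a function $1\le V\le C(1+|x|)^C$ with $\mathbb E[V(x_{k+1})\mid x_k]\le\gamma V(x_k)$ outside $G$, for some $\gamma<1$. Indeed, the probability of avoiding $G$ for $N$ steps is at most $\gamma^NV(x)$, while almost surely $\log(1+|x_k|)\le Ck$ for all large $k$.

### C. Linear systems

Let $\mathbb U\subset\mathbb R^m$ be compact with nonempty interior, and consider

$$x_{k+1}=Ax_k+Bu_k+d+w_k,\qquad w_k\sim\mathcal N(0,I_n).\tag{8}$$

The whole matrix $\theta=[A\ B\ d]$ is unknown, and no bound on it is given. We call a model *admissible* if $(A,B)$ is stabilizable and $\bar x=A\bar x+B\bar u+d$ for some $\bar x$ and some $\bar u$ in the interior of $\mathbb U$. We write $\rho(A)$ for the spectral radius.

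The atomic propositions are now bounded Borel sets of states, and $\mathbb K$ is enlarged to contain them. A location is an *exit* if the automaton accepts $\emptyset^\omega$ from it.

**Theorem 3:** *Let $\psi$ be an LTL formula over bounded regions. An admissible model (8) can satisfy $\psi$ almost surely if and only if the corresponding condition below holds.*

| Model | Condition |
|---|---|
| $\rho(A)<1$ | Every bottom component is accepting. |
| $\rho(A)=1$ | Every bottom component is accepting or contains an exit. |
| $\rho(A)>1$ | Every location is an exit. |

*There is one controller, depending only on $\psi$, its regions, $x_0$, and $\mathbb U$, that satisfies $\psi$ almost surely on all admissible models for which the condition holds.*

For $\rho(A)=1$ we need two model-independent controllers, one that returns and one that escapes. The first uses an elementary inequality of Turán–Nikolskii type.

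**Lemma 2:** *Let $y_k=v^\top M^kv'$, where all eigenvalues of $M\in\mathbb R^{q\times q}$ have modulus one. For $N\ge4q$ and $K\ge1$,*

$$\max_{0\le k\le KN}y_k^2\le\frac{C(q,K)}N\sum_{k<N}y_k^2.$$

*Proof.* For any integer $s\ne0$, the coefficients of the characteristic polynomial of $M^s$ have absolute sum at most $2^q$. The Cayley–Hamilton theorem gives $|y_k|\le2^q\max_{1\le i\le q}|y_{k-is}|$.

Put $h=\lfloor N/(2q)\rfloor$. For $k<N$, choose the sign of $s$ so that all indices lie in $[0,N)$ whenever $1\le|s|\le h$. Squaring and averaging over these $s$ gives $y_k^2\le4^q(q/h)\sum_{j<N}y_j^2$. For $k\ge N$, apply the inequality with $s=h$ at most $4qK+1$ times. ∎

**The return controller.** Put $\phi_k=(x_k,u_k,1)\in\mathbb R^q$, where $q=n+m+1$. Fix affinely independent inputs $e_0,\dots,e_m\in\mathbb U$. In stage $i=1,2,\dots$, relabel the current time as $0$ and do the following.

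1. Let $N=(m+1)2^\nu$ be the least number of this form, with $\nu\in\mathbb N$, such that $N\ge i+|x_0|^2$. Apply $e_0,\dots,e_m$ cyclically for $N$ steps.
2. Compute $R=\sum_{k<N}\phi_k\phi_k^\top$ and the least-squares estimate $\hat\theta$. If $R$ is singular, end the stage.
3. Draw $K\ge2$ with probability $2^{1-K}$. Until time $KN$, use a controller that attains, on $\mathbf M(\hat\theta)$, at least half the optimal probability of

$$\mathcal S_K=\Big\{\exists\,t\in(N,KN]:\ |x_t|\le K,\ \ \sum_{N\le k<t}\phi_k^\top R^{-1}\phi_k\le K\Big\}.$$

The sum in $\mathcal S_K$ confines the plan to motions that the data predict well.

**Proposition 1:** *The return controller makes every admissible model with $\rho(A)=1$ recurrent, from every initial state.*

*Proof.* Fix the model. Constants may depend on it, but not on the stage or its starting state. We consider a stage with $i$ large.

Shift coordinates so that $\bar x=0$, $\bar u=0$, and $d=0$. This is an invertible linear change of $\phi$, so it preserves $\phi^\top R^{-1}\phi$ and all prediction errors. Now $|x_0|^2\le CN$, and $\mathbb U$ contains a ball of radius $\delta>0$ about zero. Fix an integer $J\ge n2^n\max_j|e_j|/\delta$, and put $K_0=nJ+2$.

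Let $\Gamma_k=\sum_{j<k}A^j(A^j)^\top$, so that $\Gamma_k\succeq I$ for $k\ge1$. Let $P$ be the spectral projection of $A$ for the eigenvalues of modulus one. Apply Lemma 2 to the entries of $v^\top A^jP$, and use the exponential decay of $A^j(I-P)$. For each fixed $K$ and all large $t$, this gives

$$\Gamma_{Kt}\preceq C_K\Gamma_t.\tag{9}$$

*Step 1: expected information.* Continue the probing input $u_k$ periodically, and let $\xi_k$ be its noise-free response from zero, with $\xi_k=0$ for $k\le0$. Put $\bar R=\mathbb ER$. For $v=(v_x,v_u,v_1)$ and $y_k=v_x^\top\xi_k+v_u^\top u_k+v_1$,

$$v^\top\bar Rv=\sum_{k<N}\Big[(v_x^\top A^kx_0+y_k)^2+v_x^\top\Gamma_kv_x\Big].$$

Suppose that $v^\top\bar Rv\le N$. The second terms and (9) give $v_x^\top\Gamma_{K_0N}v_x\le C$, and hence $|v_x|\le C$. Moreover,

$$\sum_{k<N}(v_x^\top A^kx_0)^2\le|x_0|^2\,v_x^\top\Gamma_Nv_x\le CN,$$

so $\sum_{k<N}y_k^2\le CN$.

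The sequence $(\xi_k,u_k,1)$ is generated by a fixed autonomous linear system with spectrum in the closed unit disc. Its exponentially decaying part lies in the $\xi$ component. Thus $y_k$ differs from a sequence as in Lemma 2 by at most $C|v_x|$, and that lemma gives $|y_k|\le C$ for $k\le K_0N$. Taking $k=0,\dots,m$ and using affine independence, we get $|v|\le C$. It follows that $|v_x^\top\xi_k|\le C$ for $k\le K_0N$.

In particular, $\bar R$ is invertible. Define the norm $\|x\|_*=\sup\{v_x^\top x:v^\top\bar Rv\le N\}$. We have shown that, for $k\le K_0N$ and $\phi=(x,u,1)$ with $u\in\mathbb U$,

$$\|x\|_*^2\le Cx^\top\Gamma_{K_0N}^{-1}x,\qquad\|\xi_k\|_*\le C,\qquad N\phi^\top\bar R^{-1}\phi\le C(1+\|x\|_*^2).\tag{10}$$

*Step 2: actual information.* Fix $v$ with $v^\top\bar Rv=1$, and let $\epsilon>0$ be small. The vector $Y=(v^\top\phi_k)_{k<N}$ is Gaussian with $\mathbb E|Y|^2=1$. Let $\sigma^2$ be the trace of its covariance. We claim that

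$$\mathbb P(|Y|\le\epsilon)\le C\epsilon^{q+1}.\tag{11}$$

If $\sigma^2\le\epsilon$, the event forces $|Y-\mathbb EY|\ge1/2$. Then (11) follows from Markov's inequality for the moment of order $2q+2$.

Suppose instead that $\sigma^2>\epsilon$. A Gaussian vector $Y'$ with any mean and with covariance eigenvalues $\mu_j$ satisfies

$$\mathbb P(|Y'|\le\epsilon)\le\sqrt e\;\mathbb E\,e^{-|Y'|^2/(2\epsilon^2)}\le\sqrt e\prod_j(1+\mu_j/\epsilon^2)^{-1/2}\le\sqrt e\,\epsilon\Big(\sum_j\mu_j\Big)^{-1/2}.$$

Take $2q+2$ consecutive blocks of $Y$, each of length $\lfloor N/(2q+2)\rfloor$. By (9), each block has conditional covariance of trace at least $\sigma^2/C$ given the past. Multiplying the conditional bounds gives $(C\epsilon/\sigma)^{2q+2}$, which proves (11).

With probability at least $0.99$ we have $\operatorname{tr}(\bar R^{-1}R)\le100q$. Then $v\mapsto|Y|$ is $10\sqrt q$-Lipschitz in the norm defined by $\bar R$. Apply (11) on a net of the unit sphere with mesh $\epsilon/(20\sqrt q)$ and at most $C\epsilon^{-q}$ points. For a small fixed $\epsilon$, we obtain $R\succeq\epsilon^2\bar R/4$ with probability at least $0.98$.

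Finally, $\hat\theta-\theta=(\sum_kw_k\phi_k^\top)R^{-1}$, and orthogonality of martingale increments gives $\mathbb E\|\sum_kw_k\phi_k^\top\bar R^{-1/2}\|_F^2=nq$. Hence, with probability at least $0.9$,

$$R^{-1}\preceq C\bar R^{-1},\qquad\|(\hat\theta-\theta)R^{1/2}\|_F^2\le C.\tag{12}$$

*Step 3: a model-aware return.* We construct a controller that knows $\theta$ and takes over at time $N$.

It first undoes the probing. Let $\pi_k$ equal the probing input for $0\le k<N$ and zero otherwise. The response to $\pi$ is $\xi_k-\xi_{k-N}$. Let $\lambda^n+\sum_{j=1}^nc_{l,j}\lambda^{n-j}$ be the characteristic polynomial of $A^{lN}$, so that $|c_{l,j}|\le2^n$. Until time $t_1=(nJ+1)N$, apply

$$u_k=\frac1J\sum_{l=1}^J\sum_{j=1}^nc_{l,j}\,\pi_{k-jlN}.$$

At most $n$ terms are nonzero at any time, so $|u_k|\le\delta$. By the Cayley–Hamilton theorem, the combined response to $\pi$ and this input vanishes from time $t_1$ on. Before that, it is a combination of delayed copies of $\xi$ with bounded total weight, so its $\|\cdot\|_*$-norm is at most $C$.

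The controller next reduces the effect of the noise and of $x_0$. Put $W_t=\sum_{j<t}A^jPB(A^jPB)^\top$. Stabilizability implies that the system restricted to the range of $P$ is controllable, so $PP^\top\preceq CW_n$. Lemma 2, applied to the entries of $v^\top A^jPB$, then gives, for each fixed $K$ and all large $t$,

$$A^jP(A^jP)^\top\preceq\frac{C_K}{t}\,W_t\qquad(0\le j\le Kt).\tag{13}$$

Run phases of lengths $t=2^\nu,2^{\nu-1},\dots,2^{\nu_0}$, where $\nu_0$ is fixed below. They end by time $K_0N$. In a phase of length $t$ that starts at $x$, apply the least-energy input that would steer $Px$ to zero without noise:

$$u_j=-(A^{t-1-j}PB)^\top W_t^{\dagger}A^tPx,\qquad0\le j<t.$$

Here $\dagger$ denotes the pseudoinverse, and we ignore the input constraint for the moment. The energy is $\mathcal E=(A^tPx)^\top W_t^\dagger A^tPx$, and (13) gives $|u_j|^2\le C\mathcal E/t$.

The vector $A^tPx$ is a sum of at most $Ct$ independent noise terms $A^jPw$ with $j\le Ct$. In the first phase there is also one term $A^jPx_0$, with $j\le Ct$ and $|x_0|^2\le Ct$. Thus (13) gives $\mathbb E\mathcal E\le C$ in every phase. The probability that some input exceeds $\delta$ is at most $\sum_{j\ge\nu_0}C2^{-j}/\delta^2$. Fix $\nu_0$ so that this is below $0.01$.

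An input of total energy $\mathcal E'$ produces a response $y$ with $y^\top\Gamma_{K_0N}^{-1}y\le\|B\|^2\mathcal E'$, by Cauchy–Schwarz. By (10), $\mathbb E\|x_k-A^kx_0\|_*^2$ is therefore at most $C$ before time $t_1$, and at most $C(1+l)$ in the phase of length $2^{\nu-l}$. Also $\sum_{k<K_0N}\|A^kx_0\|_*^2\le C|x_0|^2\le CN$. Summing over the whole return gives $\mathbb E\sum_k\|x_k\|_*^2\le CN$.

At the final time $t_2$, the vector $Px_{t_2}$ contains only the noise of the last $2^{\nu_0}$ steps. The vector $(I-P)x_{t_2}$ is the state of a stable system, in which $x_0$ has decayed for at least $N$ steps. By Markov's inequality and (10), with probability at least $0.9$ all inputs lie in $\mathbb U$ and

$$|x_{t_2}|\le C,\qquad\sum_{N\le k<t_2}\phi_k^\top\bar R^{-1}\phi_k\le C.\tag{14}$$

Replacing inputs outside $\mathbb U$ by arbitrary admissible ones does not affect this event.

*Step 4: transfer.* With probability at least $0.8$, both (12) and (14) hold. Then $\mathcal S_K$ occurs for some $K$ that depends only on the model. It follows that, with probability at least $0.6$, the probing data satisfy (12) and the optimal conditional probability of $\mathcal S_K$ on $\mathbf M(\theta)$ is at least $1/2$.

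Fix such data. Stop the process just before the transition at which the sum in $\mathcal S_K$ would exceed $K$. The event $\mathcal S_K$ is determined by the stopped process. Under any common controller, the stopped laws for $\theta$ and $\hat\theta$ have relative entropy at most

$$\tfrac K2\|(\hat\theta-\theta)R^{1/2}\|_F^2\le C$$

in both directions. By (1), the optimal probability on $\mathbf M(\hat\theta)$ is bounded below. By (1) again, so is the probability that the chosen controller achieves $\mathcal S_K$ on $\mathbf M(\theta)$.

This value of $K$ is drawn with probability $2^{1-K}$. Hence every late stage visits $\{|x|\le K\}$ with conditional probability bounded below, and Lévy's lemma gives recurrence. ∎

**Proposition 2:** *There is a model-independent controller with the following property. For every admissible model with $\rho(A)=1$, the probability that $x_k\notin\mathbb K$ for all $k\ge1$ is bounded below by a positive constant, uniformly over $x_0\in\mathbb K$.*

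*Proof.* After one arbitrary input, the state lies in any given ball with a probability bounded below. It therefore suffices to find a countable family of controllers such that, for each model, one member avoids $\mathbb K$ with probability at least $1/2$ from all states of some ball. We then choose a member at random.

Suppose first that $A$ is not power bounded. Then $\|A^j\|\ge j/C$ for large $j$. Since $\Gamma_k\succeq I$, it follows that $\det\Gamma_k\ge k^3/C$. Under the constant input $e_0$, we get $\mathbb P(x_k\in\mathbb K)\le Ck^{-3/2}$ from every initial state. Choose $k_0$ so that the sum over $k>k_0$ is below $1/4$. The matrix $A$ is invertible on the range of $P$. From a unit ball far out in that range, the first $k_0$ steps therefore avoid $\mathbb K$ with probability at least $3/4$.

Now suppose that $A$ is power bounded. Choose an inner product on the range of $P$ for which $A$ is an isometry, and put $y=P(x-\bar x)$. By admissibility there is $\delta>0$ such that, for each unit vector $e$ in this range, some block of $n$ inputs in $\mathbb U$ adds $\delta A^ne$ to $y$ relative to the input $\bar u$. The block can be chosen continuously in $e$.

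Include in the family all rules that choose a block every $n$ steps as a function of $x/|x|$, are constant on the cells of a dyadic grid, and take values in a fixed countable dense subset of $\mathbb U^n$. By uniform continuity, there are such a rule and an $\epsilon>0$ with the following property. Whenever $1+|(I-P)(x-\bar x)|\le\epsilon|y|$, the chosen block adds at least $\delta/2$ in the direction $A^ny/|y|$. At successive block boundaries we then have

$$|y_{j+1}|\ge|y_j|+\delta/2+\zeta_j,$$

where $\zeta_j$ is conditionally centered Gaussian with bounded variance.

Start from a state whose stable component is bounded by a constant. For large $C$, with probability at least $1/2$, we have $\sum_{l<j}\zeta_l\ge-C-\delta j/4$ for all $j$, while the noise and the stable component are at most $C+\sqrt k$ at all times $k$. If $|y_0|$ is large enough, induction gives $|y_j|\ge|y_0|-C+\delta j/4$ on this event. Within a block, $|y|$ changes by $O(1+\sqrt j)$. Hence $\mathbb K$ is never visited. ∎

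*Proof of Theorem 3.* If $\rho(A)<1$, second moments are bounded under every controller. Fatou's lemma shows that every closed loop is recurrent. By Lemma 1, the stated condition is necessary, and it is sufficient for every controller.

If $\rho(A)>1$, a left eigenvector $v$ for an eigenvalue of maximal modulus satisfies

$$|v^*x_{k+1}|\ge\rho(A)|v^*x_k|-C-|v^*w_k|.$$

Once $|v^*x|$ is large enough, the state thus avoids $\mathbb K$ forever with probability at least $1/2$, whatever the inputs. Such a state follows any visit to $\mathbb K$ with a probability bounded below. Under every controller, $\mathbb K$ is therefore visited finitely often almost surely, and each finite word over $\Sigma_+$ followed by $\emptyset^\omega$ has positive probability. Again the stated condition is necessary, and it is sufficient for every controller.

It remains to treat $\rho(A)=1$. Every bottom component is entered with positive probability. Almost every run that enters it is either recurrent and visits all its locations infinitely often, or eventually reads only $\emptyset$. This proves necessity.

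For sufficiency, run the return controller until a bottom component is entered. This happens almost surely by Proposition 1 and Lemma 1. If the component is accepting, continue with the return controller forever. Otherwise, continue until the automaton is at an exit and the state is in $\mathbb K$, and then start the controller of Proposition 2. If the state re-enters $\mathbb K$, restart the return controller and repeat. Each escape attempt succeeds with a probability bounded below, so almost surely one succeeds and the run is accepted. None of these rules uses $\theta$. ∎

**Remark 2:** Recurrence also extends guarantees below probability one. Reaching an accepting bottom component is a co-safe objective of the kind treated in [1]. Suppose that a controller achieves it with probability at least $p_\psi$ on a set of admissible models with $\rho(A)\le1$. Switching afterwards to the return controller satisfies the full formula $\psi$ with the same guarantee.

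## V. CASE STUDIES

### A. A receding target

Consider (5) with $g(k)=\max\{1,\log k\}^\gamma$ and $\gamma\ge0$. The series in (3) diverges exactly when $\gamma p\le2$. For $\gamma=1$, one controller reaches the target almost surely if one or two wind components are unknown.

With three unknown components, the best worst-case probability is arbitrarily small from suitable initial states. This holds however small the box $\Theta$ is, although the wind is observed with unit noise at every step. Any finite sample of winds still admits a common controller with success probability one.

### B. A double integrator with unknown coefficients

Let $\mathbb U=[-1,1]$ and

$$x_{1,k+1}=x_{1,k}+\theta_1x_{2,k}+w_{1,k},\qquad x_{2,k+1}=x_{2,k}+\theta_2u_k+\theta_3+w_{2,k},$$

where we know only that $\theta_1\ne0$ and $|\theta_3|<|\theta_2|$. All these models are admissible and have $\rho(A)=1$. For disjoint bounded open regions $P_1,P_2,P_3$, all nonempty and not containing $x_0$, consider

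$$\psi=\big((\neg P_2\ \mathcal U\ P_1)\Rightarrow\Box\Diamond P_3\big)\wedge\big((\neg P_1\ \mathcal U\ P_2)\Rightarrow\Diamond\Box\neg P_3\big).$$

The bottom components that follow a first visit to $P_1$ are accepting. Those that follow a first visit to $P_2$ consist of exits. By Theorem 3, one controller satisfies $\psi$ almost surely on the whole family, without knowing even the sign of the input gain.

## VI. CONCLUSIONS & FUTURE WORK

Under regularity and excitation, the series (3) identifies exactly which recovery rates guarantee a single almost-sure controller for reachability and Büchi objectives. For admissible linear systems with bounded inputs, knowledge of the model is never needed to satisfy an LTL formula over bounded regions almost surely.

The results are qualitative. Our controllers use randomization and unbounded memory, and we give no bounds on completion time or computational cost. Open questions include the optimal robust probability when it is below one, and linear models with uncontrollable modes on the unit circle or with equilibrium inputs only on the boundary of $\mathbb U$.

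## REFERENCES

[1] O. Schön, B. van Huijgevoort, S. Haesaert, and S. Soudjani. Correct-by-design control of parametric stochastic systems. *IEEE CDC*, 2022. arXiv:2210.08269.

[2] O. Schön, B. van Huijgevoort, S. Haesaert, and S. Soudjani. Bayesian formal synthesis of unknown systems via robust simulation relations. arXiv preprint, 2023.

[3] R. Majumdar, K. Mallik, and S. Soudjani. Symbolic controller synthesis for Büchi specifications on stochastic systems. *HSCC*, 2020.

[4] K. Mallik and Đ. Žikelić. Supermartingale certificates for parametric MDPs. arXiv:2609.12715, 2026.

[5] A. Bahari Kordabad, R. Majumdar, and S. Soudjani. Almost sure reachability in continuous-time stochastic systems. arXiv:2605.03595, 2026.

[6] S. Akshay, S. Bansal, and G. Mahla. Certifying almost-sure reachability in unknown MDPs. arXiv:2610.18119, 2026.

[7] J.-F. Raskin and O. Sankur. Multiple-environment Markov decision processes. *FSTTCS*, 2014.

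[8] M. van der Vegt, N. Jansen, and S. Junges. Robust almost-sure reachability in multi-environment MDPs. *TACAS*, 2023.

[9] D. Ryabko and M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science*, 405, 2008.

[10] L. Guo. On critical stability of discrete-time adaptive nonlinear control. *IEEE Trans. Automatic Control*, 42, 1997.

[11] L.-L. Xie and L. Guo. Fundamental limitations of discrete-time adaptive nonlinear control. *IEEE Trans. Automatic Control*, 44, 1999.

[12] Y. Yang, E. D. Sontag, and H. J. Sussmann. Global stabilization of linear discrete-time systems with bounded feedback. *Systems & Control Letters*, 30, 1997.

[13] S. Siriya, J. Zhu, D. Nešić, and Y. Pu. Stability bounds for learning-based adaptive control of discrete-time multi-dimensional stochastic linear systems with input constraints. *IEEE CDC*, 2023.

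[14] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25, 1933.

[15] A. S. Morse. Supervisory control of families of linear set-point controllers, Part 1: Exact matching. *IEEE Trans. Automatic Control*, 41, 1996.

[16] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

[17] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*, 2018.

[18] C. Courcoubetis and M. Yannakakis. The complexity of probabilistic verification. *Journal of the ACM*, 42, 1995.

[19] D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.
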